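\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,geometry,parskip}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}
\newcommand{\ind}[1]{\mathbf 1[#1]}

\title{Linear-Size Certificates for the Exact Rate of\\ Constant Stepsize Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grimmer, Shu, and Wang proposed a certificate for the exact rate of $N$ steps of gradient descent on smooth convex functions at the minimax optimal constant stepsize. It has $O(N)$ parameters but uses about $N^2/2$ interpolation inequalities. This note shows that the least possible number of inequalities is $\Theta(N)$. We construct one set of at most $50N$ inequalities that certifies the exact objective gap rate for every normalized constant stepsize in $(0,2)$. At the optimal stepsize, our slack term has rank $O(\log N)$, and every certificate needs at least $2N-\frac12\log(4N)$ inequalities. We also show that keeping both the zero pattern and the rank-one slack of Grimmer, Shu, and Wang forces a quadratic number of inequalities.
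\end{abstract}

\section{Introduction}
Consider $N\ge1$ steps of gradient descent with a constant stepsize $h\in(0,2)$,
\[
x_{i+1}=x_i-\frac hL\nabla f(x_i)\qquad \forall i=0,\dots,N-1,
\]
on an $L$-smooth convex function $f$ with a minimizer $x_\star$. Drori and Teboulle~\cite{DT} conjectured that
\begin{equation}\label{eq:rate}
f(x_N)-f(x_\star)\le r_N(h)\,L\norm{x_0-x_\star}^2,\qquad
r_N(h)=\max\left\{\frac1{4Nh+2},\ \frac{(1-h)^{2N}}2\right\}.
\end{equation}
A Huber function attains the first term and a quadratic attains the second. The best stepsize is the value $\alpha=\alpha(N)\in(1,2)$ at which the two terms agree. The first term is the maximum exactly when $h\le\alpha$.

In the performance estimation framework~\cite{DT,THG}, a proof of \eqref{eq:rate} is a \emph{certificate}: a nonnegative combination of interpolation inequalities, one for each ordered pair of the points $x_\star,x_0,\dots,x_N$, together with a sum of squares called the slack. The \emph{size} of a certificate is the number of inequalities with nonzero multiplier. Section~\ref{sec:prelim} gives the formal definitions.

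For $h\le1$, the certificate of~\cite{DT} has size $2N+1$. Longer steps proved much harder. At $h=\alpha$, Grimmer, Shu, and Wang~\cite{GSW} conjectured a certificate with rank-one slack whose multipliers are generated by $O(N)$ numbers. Kim~\cite{Kim} then proved \eqref{eq:rate} by a different route, and Zhang~\cite{Zhang} proved the conjecture of~\cite{GSW} for $N\ge3$. Despite its short description, that certificate has a positive multiplier for every pair $i<j$. We know of no published certificate of size $o(N^2)$ at $h=\alpha$.

This note determines, up to a constant factor, how small such a certificate can be.

\begin{theorem}\label{thm:upper}
For every $N\ge1$ there is a set $E_N$ of at most $50N$ ordered pairs such that, for every $h\in(0,2)$, the rate $r_N(h)$ has a certificate supported on $E_N$. At $h=\alpha(N)$, its slack has rank at most $23\log(4N)$.
\end{theorem}

Thus all but $50N$ of the $(N+1)(N+2)$ interpolation constraints can be deleted from the performance estimation program without changing its value at any $h\in(0,2)$. The next theorem shows that the order $N$ is optimal, and that the template of~\cite{GSW} cannot reach it.

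\begin{theorem}\label{thm:lower}
Let $\lambda$ be a certificate for $r_N(h)$.
\begin{enumerate}
\item[(a)] If $1<h\le\alpha(N)$, then $\lambda$ has size greater than $hN$. At $h=\alpha(N)$, this is at least $2N-\frac12\log(4N)$.
\item[(b)] Suppose that $N\ge3$, $h=\alpha(N)$, the slack has rank one, and $\lambda_{ij}=0$ for all iterate indices $i\ge j+2$. Then $\lambda$ has size at least $(N-2)(N-3)/2$.
\end{enumerate}
\end{theorem}

We have not optimized the constant $50$. Our certificate gives up both the rank and the pattern conditions in (b), and we leave open whether linear size is possible with rank-one slack.

Berg Thomsen et al.~\cite{Simple} develop computational procedures for sparsifying certificates. For the final gradient norm, Rotaru et al.~\cite{RGP} obtain exact rates from inequalities between iterates at most two steps apart. The closest construction to ours is due to Zhao~\cite{Zhao}, who proves a different terminal inequality for constant steps by adding dense blocks supported on adjacent and suffix intervals. The dense family in Lemma~\ref{lem:dense} has a similar shape. Our building blocks are lattice paths, each using only $O(N)$ inequalities. Comparing two iterates by advancing one index at a time is an old idea for proximal iterations, going back to Crandall and Liggett~\cite{CL}. As a by-product, Section~\ref{sec:paths} gives a short new proof of \eqref{eq:rate} for $1\le h<2$.

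\section{Preliminaries}\label{sec:prelim}
We normalize $L=1$, $x_\star=0$, and $f(x_\star)=0$. Logarithms are natural.

\paragraph{Performance estimation}
For $i\in\{\star,0,\dots,N\}$, write $f_i=f(x_i)$, $g_i=\nabla f(x_i)$, and $G_i=\norm{g_i}^2$. As in~\cite{Kim}, we work with $z_i=x_i-g_i$ and $\phi_i=f_i-G_i/2$. The interpolation inequalities~\cite{THG} state the nonnegativity of
\[
Q_{ij}=f_i-f_j-\ip{g_j,x_i-x_j}-\tfrac12\norm{g_i-g_j}^2=\phi_i-\phi_j-\ip{g_j,z_i-z_j}.
\]
Note that $Q_{ii}=0$ and $Q_{i\star}=\phi_i$. A certificate for the rate $r$ is a collection $\lambda_{ij}\ge0$, $i\ne j$, such that
\begin{equation}\label{eq:cert}
\sum_{i\ne j}\lambda_{ij}Q_{ij}+Z=r\norm{x_0}^2-f_N
\end{equation}
identically in $x_0,g_0,\dots,g_N,f_0,\dots,f_N$. Here the slack $Z$ is a sum of squared norms of linear combinations of $x_0,g_0,\dots,g_N$. Its rank is the least number of squares needed.

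\paragraph{The optimal stepsize}
Set
\[
\beta=\alpha-1,\qquad T=2N\alpha+1=\beta^{-2N},\qquad \varepsilon=-\log\beta=\frac{\log T}{2N},\qquad \kappa=\frac{2-\alpha}\alpha .
\]
For $0\le i\le N$ and $0\le j<N$, define
\[
u_i=\beta^{-2i}-1,\qquad \eta_j=\tfrac12\beta^{-2j}(\beta^{-1}-1)^2=\tfrac\kappa2(u_{j+1}-u_j).
\]
These quantities always refer to $\alpha$, even when gradient descent uses another stepsize $h$. Since $u_0=0$ and $u_N=2N\alpha$, convexity gives $u_i\le2\alpha i$. Summing a geometric series gives the first identity below, and the other two follow from $\sum_{j<i}\eta_j=\kappa u_i/2$:
\begin{equation}\label{eq:sums}
\sum_{l=1}^iu_l=\frac{u_i}{\kappa\alpha^2}-i,\qquad
\sum_{j<N}(1-\eta_j)=N\beta,\qquad
\sum_{j<N}(N-j)(1-\eta_j)=\frac{N^2}2 .
\end{equation}

\begin{lemma}\label{lem:scalars}
We have $T\le4N$ and $0<\eta_j<1$. If $N\ge90$, then $\varepsilon\le1/30$, $T\ge3.9N$, and $\eta_j<1/4$.
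\end{lemma}
\begin{proof}
The increasing function $b\mapsto b^{2N}(1+2N(1+b))$ equals $1$ at $\beta$ and is at least $N$ at $1-\frac1{2N}$. Hence $\beta\le1-\frac1{2N}$, which gives $T\le4N$. As $1-\beta\le\varepsilon$,
\[
\eta_j\le\tfrac12T(1-\beta)^2\le\frac{\log^2(4N)}{2N}.
\]
The last expression is below $1$ for $N=1$ and $N\ge4$, and below $1/4$ for $N\ge90$. For $N=2,3$, the same increasing function shows that $\beta>3/5$, so $\eta_j<6(2/5)^2<1$. Finally, $N\ge90$ gives $\varepsilon\le\log(360)/180<1/30$ and $T\ge2N(2-\varepsilon)\ge3.9N$.
\end{proof}

\section{Certificates from Paths}\label{sec:paths}
In this section $1\le h<2$ and $b=h-1$. For $1\le i\le N$, we have $x_i=z_i+g_i=z_{i-1}-bg_{i-1}$. This gives
\begin{equation}\label{eq:I}
I_i:=Q_{i-1,i}+bQ_{i,i-1}=(2-h)(\phi_{i-1}-\phi_i)-G_i+b^2G_{i-1}.
\end{equation}
For any $j\in\{\star,0,\dots,N\}$, expanding $\norm{x_i-z_j}^2$ with each of the two expressions for $x_i$ gives
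\begin{equation}\label{eq:P}
P_{ji}:=2Q_{ji}+2bQ_{j,i-1}
=\norm{z_{i-1}-z_j}^2-\norm{z_i-z_j}^2+h(2\phi_j-\phi_{i-1}-\phi_i)+I_i .
\end{equation}
So two inequalities suffice to advance one index of a squared distance while the other index stays fixed. We are free to choose the order in which the two indices advance.

A \emph{path} $\pi$ with start time $a$ and finish time $m$, where $0\le a\le m<N$, is a sequence of integers
\[
a=p_a<p_{a+1}<\dots<p_{m+1}=N .
\]
At time $j\in[a,m]$, the path moves from position $p_j$ to position $p_{j+1}$ and \emph{skips} the integers strictly between them. Counting positions shows that:
\begin{equation}\label{eq:skips}
\begin{gathered}
\text{$\pi$ skips $N-m-1$ positions in all;}\\
\text{if the $k$th of them is skipped at time $j$, then it equals $j+k$.}
\end{gathered}
\end{equation}
Let
\[
s_m=\frac{N-m}{2N-m}\le\frac12,\qquad q_m=\frac{(N-m)^2}{N(2N-m)},\qquad
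Z_m=\frac{\norm{(2N-m)z_N-Nz_m}^2}{N(2N-m)} .
\]
The \emph{load} $A_i(\pi)$ is $0$ for $i\le a$, is $2$ for $a<i\le m$, and is $1+s_m$ for $m<i\le N$. For $0\le j<N$, define $B_j(\pi)=\mathrm{pay}_j(\pi)-\mathrm{charge}_j(\pi)$, where
\begin{align*}
\mathrm{pay}_j(\pi)&=\#\{\text{positions skipped at time }j\}+\tfrac12(1-s_m)\ind{j=m},\\
\mathrm{charge}_j(\pi)&=\ind{\text{position $j$ is skipped}}+s_m\ind{j>m}.
\end{align*}

\begin{lemma}\label{lem:path}
For every path $\pi$, the expression
\[
R_\pi=\sum_{j=a}^m\ \sum_{i=p_j+1}^{p_{j+1}}P_{ji}+\sum_{i=a+1}^mP_{p_i,i}+s_m\sum_{i=m+1}^NP_{\star i}+Z_m
\]
satisfies
\[
R_\pi=q_m\norm{z_N}^2+\sum_{i=1}^NA_i(\pi)I_i+2h\sum_{j<N}B_j(\pi)\phi_j-hA_N(\pi)\phi_N .
\]
\end{lemma}
\begin{proof}
Apply \eqref{eq:P}. The first two sums carry a pair of indices from $(a,a)$ to $(m,N)$ through the moves $(j,p_j)\to(j,p_{j+1})\to(j+1,p_{j+1})$. Their squared distances therefore telescope to $-\norm{z_m-z_N}^2$. The squared distances in the third sum give $s_m(\norm{z_m}^2-\norm{z_N}^2)$. Since
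\[
Z_m=\norm{z_m-z_N}^2+(s_m+q_m)\norm{z_N}^2-s_m\norm{z_m}^2,
\]
only $q_m\norm{z_N}^2$ remains.

The terms $P_{ji}$ with second index $i$ have total weight $A_i(\pi)$. This gives the coefficient of $I_i$. It also gives the coefficient of $\phi_N$, because $N$ is never a first index. For $j<N$, the coefficient of $2h\phi_j$ is
\[
(p_{j+1}-p_j)\ind{a\le j\le m}+\ind{j\in\{p_{a+1},\dots,p_m\}}-\tfrac12\big(A_j(\pi)+A_{j+1}(\pi)\big).
\]
This equals $B_j(\pi)$ because
\[
\tfrac12\big(A_j(\pi)+A_{j+1}(\pi)\big)=\ind{a\le j\le m}+\ind{j>a}-\tfrac12(1-s_m)\ind{j=m}+s_m\ind{j>m}.\qedhere
\]
\end{proof}

A \emph{family} is a finite collection of paths with weights $w_\pi>0$. Write $A_i=\sum_\pi w_\pi A_i(\pi)$. We call the family \emph{balanced} if
\[
\sum_\pi w_\pi B_j(\pi)=1-\eta_j\qquad\forall j=0,\dots,N-1,
\]
and \emph{admissible} if, in addition, $A_i\le u_i$ for $1\le i<N$. Neither notion depends on $h$.

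\begin{lemma}\label{lem:moments}
Every balanced family has $\sum_\pi w_\pi q_{m(\pi)}=1$ and $A_N=u_N$.
\end{lemma}
\begin{proof}
A position $c$ skipped at time $j$ contributes $+1$ to $B_j$ and $-1$ to $B_c$. With $v=N-m$, it follows from \eqref{eq:skips} that
\begin{align*}
\sum_{j<N}B_j(\pi)&=\tfrac12(1-s_m)-s_m(v-1)=\tfrac12A_N(\pi)-Nq_m,\\
\sum_{j<N}(N-j)B_j(\pi)&=\tbinom v2+\tfrac12(1-s_m)v-s_m\tbinom v2=\tfrac12N^2q_m .
\end{align*}
Sum with the weights $w_\pi$ and compare with \eqref{eq:sums}. The second line gives $\sum_\pi w_\pi q_{m(\pi)}=1$. The first then gives $A_N=2N(1+\beta)=u_N$.
\end{proof}

The next proposition reduces the search for certificates to the search for admissible families. Let $E^0$ consist of the $4N+1$ pairs $(i-1,i)$ and $(i,i-1)$ for $1\le i\le N$, $(\star,i)$ for $0\le i\le N$, and $(j,\star)$ for $0\le j<N$.

\begin{proposition}\label{prop:reduction}
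Fix an admissible family. For every $h\in[1,2)$, the rate $r_N(h)$ has a certificate supported on $E^0$ and the pairs occurring in the definitions of the $R_\pi$. At $h=\alpha$, the rank of its slack is at most the number of distinct finish times.
\end{proposition}
\begin{proof}
Let $\mathcal R=\sum_\pi w_\pi R_\pi$ and $\mathcal S=2Q_{\star0}+\sum_{i=1}^NP_{\star i}$. Below, $i$ ranges over $1,\dots,N$ and $j$ over $0,\dots,N-1$. Lemmas~\ref{lem:path} and~\ref{lem:moments}, together with \eqref{eq:I} and \eqref{eq:P}, give
\begin{align*}
\mathcal R&=\norm{z_N}^2+\sum_iA_iI_i+2h\sum_j(1-\eta_j)\phi_j-hu_N\phi_N,\\
\mathcal S&=\norm{x_0}^2-\norm{z_N}^2-2h\sum_j\phi_j-2\phi_N-G_0-\sum_i(G_i-b^2G_{i-1}).
\end{align*}

\emph{The case $h\le\alpha$.} Set $\tau=h/\alpha\le1$ and $\nu_i=\tau(1-\tau)(2\alpha i-u_i)\ge0$. Define
\[
J_i=Q_{i,i-1}+\tfrac12\norm{g_i-g_{i-1}}^2=\phi_i-\phi_{i-1}+(h-\tfrac12)G_{i-1}+\tfrac12G_i .
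\]
Then $G_{i-1}-G_i=\frac2h\big(I_i+(2-h)J_i\big)$. We claim that
\begin{equation}\label{eq:huber}
\mathcal S+\mathcal R+\sum_i\Big[(u_i-A_i)I_i+2(1-\tau)u_iJ_i+\nu_i(G_{i-1}-G_i)\Big]=\norm{x_0}^2-(4Nh+2)f_N .
\end{equation}
Summation by parts gives $2\sum_j\eta_j\phi_j=\kappa\sum_iu_i(\phi_{i-1}-\phi_i)+\kappa u_N\phi_N$. Since $h(1+\kappa)=2\tau$, the $\phi$ terms on the left of \eqref{eq:huber} add up to
\[
\big(2-h-h\kappa-2(1-\tau)\big)\sum_iu_i(\phi_{i-1}-\phi_i)-(2+2\tau u_N)\phi_N=-(4Nh+2)\phi_N .
\]
The $G$ terms, apart from those containing $\nu_i$, are
\[
-G_0+\sum_i\Big[\big(b^2+(\tau-\kappa h^2)u_i\big)G_{i-1}-(1+\tau u_i)G_i\Big].
\]
By \eqref{eq:sums}, the coefficients of $G_0,\dots,G_{i-1}$ in this expression sum to
\[
\tau u_i-ih(2-h)-\kappa h^2\sum_{l=1}^iu_l=-\nu_i .
\]
Adding $\sum_i\nu_i(G_{i-1}-G_i)$ thus cancels $G_0,\dots,G_{N-1}$. As $\nu_N=0$, it leaves $-(2Nh+1)G_N$. This proves \eqref{eq:huber}, which is a certificate after division by $4Nh+2$. When $h=\alpha$, we have $\tau=1$ and the only squares are the $Z_m$.

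\emph{The case $h>\alpha$.} Define $\tilde u_i,\tilde\eta_j$ as $u_i,\eta_j$ with $b$ in place of $\beta$, so that $(2-h)(\tilde u_{j+1}-\tilde u_j)=2h\tilde\eta_j$. The $G$ terms in $\mathcal S+\sum_i\tilde u_iI_i$ telescope, and summation by parts gives
\[
\mathcal S+\sum_i\tilde u_iI_i=\norm{x_0}^2-\norm{z_N}^2-2b^{-2N}f_N-2h\sum_j(1-\tilde\eta_j)\phi_j+h\tilde u_N\phi_N .
\]
With $\theta=\tilde u_N/u_N\in(0,1)$, we obtain
\begin{multline*}
\mathcal S+\theta\mathcal R+\sum_i(\tilde u_i-\theta A_i)I_i+2h\sum_j\big(1-\tilde\eta_j-\theta(1-\eta_j)\big)Q_{j\star}+(1-\theta)\norm{z_N}^2\\
=\norm{x_0}^2-2b^{-2N}f_N .
\end{multline*}
We have $1+\tilde u_i=(1+u_i)^\gamma$ for a fixed $\gamma\in(0,1)$, so concavity gives $\tilde u_i\ge\theta u_i\ge\theta A_i$. Also $\tilde\eta_j\le\eta_j<1$. Hence all coefficients are nonnegative, and division by $2b^{-2N}$ gives a certificate.
\end{proof}

The simplest admissible family is dense. It already proves \eqref{eq:rate} for $h\ge1$, and we will use it for small $N$.

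\begin{lemma}\label{lem:dense}
For every $N$, the one-move paths $(m,N)$, $0\le m<N$, have admissible weights.
\end{lemma}
\begin{proof}
Let $w_m$ be the weight of $(m,N)$, so that $A_{j+1}-A_j=(1+s_j)w_j$. Put
\[
\rho_j=\frac{N-j}{1+s_j}=\Big(\frac1{N-j}+\frac1{2N-j}\Big)^{-1}>\frac12 .
\]
The balance equations read $(\rho_j-\frac12)(A_{j+1}-A_j)=1-\eta_j+A_j$. They determine positive weights recursively. The differences $v_j=u_j-A_j$ satisfy
\[
(\rho_j-\tfrac12)v_{j+1}-(\rho_j+\tfrac12)v_j=\beta^{-2j-1}\big(\rho_j(\beta^{-1}-\beta)-1\big).
\]
Since $\rho_j$ decreases, there is $j_0\in[0,N]$ such that the right side is nonnegative for $j<j_0$ and nonpositive for $j\ge j_0$. We have $v_0=0$, and $v_N=0$ by Lemma~\ref{lem:moments}. Forward induction gives $v_j\ge0$ for $j\le j_0$, and backward induction gives it for $j\ge j_0$.
\end{proof}

\section{Construction of Sparse Certificates}\label{sec:sparse}
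Assume $N\ge90$ until the proof of Theorem~\ref{thm:upper}. Balance at time $j$ says that the total payment $\sum_\pi w_\pi\,\mathrm{pay}_j(\pi)$ equals the \emph{debt}
\[
1-\eta_j+\sum_\pi w_\pi\,\mathrm{charge}_j(\pi).
\]
The debt depends only on moves made before time $j$, so we can build a balanced family chronologically. The dense family pays each debt by sending a new path all the way to $N$. We will instead move heavier groups of paths, each of which pays many successive debts.

The constraint $A_i\le u_i$ allows only light groups at first, and we will need about $\log N$ of them. Each will travel on its own for a distance of order $N/\log N$ and then join a common route. Later groups will run to $N$ separately, over geometrically shrinking distances.

\paragraph{Groups}
Let $n=\lceil4/(3\varepsilon)\rceil$ and $M_k=(4/3)^k$. Let $k_0\ge1$ be the least integer with $M_{-k_0}\le\varepsilon$. We prepare \emph{rounds} $k=-k_0,-k_0+1,\dots$ such that the rounds up to $k$ have total weight $M_k$.
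\begin{itemize}
\item A round $k\le0$ consists of one group, for which every integer is allowed. The group is \emph{complete} at time $j$ if each of its paths has reached position $\min\{j+1+n,N\}$.
\item A round $k\ge1$ consists of two groups of weight $M_{k-1}/6$ each. Even integers are allowed for the first and odd integers for the second. Such a group is complete when all its paths have reached $N$.
\end{itemize}
Groups are used in this order. If a group starts at time $a$, its \emph{track} consists of $a+1$, $N$, and the allowed integers between them.

\paragraph{The procedure}
At each time $j=0,\dots,N-2$, choose the positions $p_{j+1}$ as follows.
\begin{enumerate}
\item Move every started, unfinished path to the next point of its track.
\item While the total payment at time $j$ is less than the debt, take the first incomplete group. If it has not started, start it as a single path with $p_j=j$ and $p_{j+1}=j+1$, which pays nothing. Otherwise, advance $p_{j+1}$ by one track point on its hindmost paths. If this would overpay, split these paths and advance only the fraction of their weight that pays the debt exactly.
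\end{enumerate}
Only the final value of $p_{j+1}$ belongs to a path; track points passed on the way count as skipped. At time $N-1$, perform step~1, which finishes every started path. Then add the path $(N-1,N)$ with the weight that pays the remaining debt. Groups that never start are discarded.

The procedure has three immediate properties.
\begin{enumerate}
\item[(P1)] Each started group occupies one point or two consecutive points of its track, where finished paths count as being at $N$.
\item[(P2)] Once a group of a round $k\le0$ is complete, it follows $p_j=j+n$ until it finishes.
\item[(P3)] If a round $k\ge1$ is complete before time $t$, then every position $c\in[t,N-1]$ is skipped by at least half of the weight of that round.
\end{enumerate}
For (P3), take the group whose parity differs from that of $c$. Its track contains $c$ only if $c=a+1$. In that case $a=t-1$, so the group finishes at its start time and still skips $c$.

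\begin{lemma}\label{lem:runs}
The procedure produces a balanced family.
\end{lemma}
\begin{proof}
We first check that step~1 pays less than the debt. Paths of rounds $k\le0$ have total weight at most $1$ and skip nothing in this step. They pay at most $1/2<1-\eta_j$. At most one other group moves. If it belongs to round $k\ge1$, it pays at most $\frac32\cdot M_{k-1}/6=M_{k-1}/4$. All earlier rounds were complete before time $j$, so by (P3) and Lemma~\ref{lem:scalars} the debt is at least
\[
1-\eta_j+\tfrac12(M_{k-1}-1)>\tfrac14+\tfrac12M_{k-1}\ge\tfrac12+\tfrac14M_{k-1}.
\]
In step~2, each group is completed after finitely many advances. A group that starts and is completed at the same time pays at least its weight, and these weights tend to infinity. Hence the loop terminates, with the debt paid exactly.
\end{proof}

To control the load near the final iterate, we need an estimate that holds for every balanced family.

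\begin{lemma}\label{lem:test}
Let $1\le t<N$, and let $\sigma_t(\pi)$ count the positions in $[t,N-1]$ skipped by $\pi$. Every balanced family satisfies
\[
\sum_{\pi:\,m(\pi)<t}w_\pi\big(A_t(\pi)+2\sigma_t(\pi)\big)\le4t .
\]
\end{lemma}
\begin{proof}
Let $\psi_j=\ind{j<t}+\frac2N\max\{t-j,0\}$. Balance gives
\[
\sum_\pi w_\pi\sum_j\psi_jB_j(\pi)\le\sum_j\psi_j=t+\frac{t(t+1)}N\le2t .
\]
A path with $m\ge t$ has $\sum_j\psi_jB_j(\pi)\ge0$, because $\psi$ is nonincreasing and only skips contribute.

Now suppose $m<t$, and write $v=t-m$, $\ell=N-t$, and $s=s_m$. Then
\[
\sum_{j<t}B_j(\pi)=\sigma_t(\pi)+\tfrac12(1+s)-sv .
\]
By \eqref{eq:skips}, the $k$th skip, made at a time $j\le m$, contributes $\min\{k,t-j\}\ge\min\{k,v\}$ to the next sum. Therefore
\[
\sum_{j<t}(t-j)B_j(\pi)\ge\tbinom v2+\ell v+\tfrac12(1-s)v-s\tbinom v2
\ge\tfrac12(1-s)v(v+\ell)=\tfrac N2sv .
\]
It follows that $\sum_j\psi_jB_j(\pi)\ge\sigma_t(\pi)+A_t(\pi)/2$.
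\end{proof}

Suppose that a round $k\ge1$ has started before time $t<N$. Let $X$ be the contribution to $A_t$ of the paths in earlier rounds that finish before time $t$. Lemma~\ref{lem:test} and (P3) give
\begin{equation}\label{eq:key}
X+(N-t)(M_{k-1}-1)\le4t .
\end{equation}

\begin{lemma}\label{lem:load}
The constructed family is admissible.
\end{lemma}
\begin{proof}
We prove $A_t\le u_t$ by induction, starting from $A_0=u_0=0$. Fix $1\le t<N$ and put $\ell=N-t$. Let $k$ be the last round started before time $t$, so that $A_t\le2M_k$. If $k=-k_0$, then $A_t\le2\varepsilon\le u_t$. Assume from now on that $k>-k_0$, and write $M=M_{k-1}$.

Suppose first that $\ell\ge4/(3\varepsilon)$. Every path of an earlier round has skipped at least $\min\{n,\ell\}\ge4/(3\varepsilon)$ positions before time $t$. On the other hand, $\mathrm{charge}_j(\pi)\le A_j(\pi)$, so the debt at a time $j<t$ is at most $1+A_j\le e^{2\varepsilon j}$. Comparing total payments with total debts gives
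\[
\frac{4M}{3\varepsilon}\le\sum_{j<t}e^{2\varepsilon j}\le\frac{u_t}{2\varepsilon}.
\]
Hence $A_t\le2M_k=8M/3\le u_t$.

Now suppose that $\ell<4/(3\varepsilon)$, and note that $1+u_t=Te^{-2\varepsilon\ell}$. If $k\le0$, then $1+A_t\le3\le Te^{-8/3}\le1+u_t$. Let $k\ge1$. Since $\ell<n$, all earlier rounds finish before time $t$. Thus
\[
A_t\le X+\tfrac23M,\qquad X\le\tfrac32M,\qquad X+\ell M\le4N-3\ell,
\]
where the last inequality is \eqref{eq:key}. As $\ell\ge1$, the ratio $(X+\frac23M)/(X+\ell M)$ increases with $X$. Its value at $X=\frac32M$ gives
\[
1+A_t\le1+\frac{13(4N-3\ell)}{3(2\ell+3)}\le\frac{52N}{3(2\ell+3)}.
\]
The function $y\mapsto(2y+3)e^{-2\varepsilon y}$ is log-concave. On $[1,4/(3\varepsilon)]$, it is therefore at least the smaller of its endpoint values, which is at least $\min\{5e^{-1/15},80e^{-8/3}\}>4.6$. We conclude that
\[
(2\ell+3)(1+u_t)\ge4.6\cdot3.9N>\tfrac{52}3N\ge(2\ell+3)(1+A_t).\qedhere
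\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Use the family of Lemma~\ref{lem:dense} if $N<90$, and the family just constructed otherwise. Let $E_N$ be the support described in Proposition~\ref{prop:reduction}, which handles $h\ge1$. For $h\le1$, Drori and Teboulle~\cite{DT} certify the rate $1/(4Nh+2)$ using only the pairs $(i-1,i)$ and $(\star,i)$; see also~\cite[Section~1.3]{Kim}. These lie in $E^0$. It remains to count pairs and finish times.

If $N<90$, then $|E_N|\le N(N+1)/2+3N+1\le50N$, and there are $N\le23\log(4N)$ finish times.

Let $N\ge90$. A path uses the following pairs outside $E^0$ at time $j$: the pairs $(j,i)$ with $p_j\le i\le p_{j+1}$ and $i\ne j$, and possibly $(p_{j+1},j)$ and $(p_{j+1},j+1)$. Say that a group is \emph{active} from its start time $a$ through the time it is completed, and let $\Delta$ be the number of these times.

By (P1), at an active time, a group of a round $k\ge1$ uses at most $7$ pairs more than the distance advanced by its hindmost position. Discarding $(a,a)$, it uses at most $(N-a-1)+7\Delta$ pairs in all. For a round $k\le0$, the constant is $6$ and the total advance is at most $n+\Delta$. Such a group uses at most $n+7\Delta$ pairs while active. Afterwards, by (P2), it uses only pairs with $|i-j|\in\{n,n+1\}$. These are shared by all such groups, and there are at most $4N$ of them.

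We now sum over the groups. Since $1/\log(4/3)<3.5$ and $1/\varepsilon=2N/\log T\le T/e$,
\[
k_0+1\le3.5\log(1/\varepsilon)+2\le3.5\log T,\qquad n\le\frac{1.37}\varepsilon=\frac{2.74N}{\log T}.
\]
Hence $(k_0+1)n\le10N$. If a round $k\ge1$ starts at time $a$, then \eqref{eq:key} at $t=a+1$ gives
\begin{equation}\label{eq:start}
1\le N-a-1\le\frac{4N}{M_{k-1}+3}.
\end{equation}
So the sum of $N-a-1$ over the groups of all these rounds is at most
\[
8N\sum_{i\ge0}\frac1{(4/3)^i+3}\le8N\left(\frac14+\frac{\log4}{3\log(4/3)}\right)\le15N,
\]
by comparison with an integral. Also by \eqref{eq:start}, at most $1+3.5\log(4N)$ rounds $k\ge1$ start. The number $\Gamma$ of started groups thus satisfies $\Gamma\le11\log(4N)\le N$. The active periods of consecutive groups share at most one time, so $\sum\Delta\le N+\Gamma\le2N$. Altogether,
\[
|E_N|\le10N+15N+14N+4N+(4N+1)\le50N .
\]
Finally, (P1) and step~1 show that each group has at most two finish times. Including the last path, there are at most $2\Gamma+1\le23\log(4N)$ finish times.
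\end{proof}

\section{Lower Bounds on Certificate Size}
Let $\lambda$ be a certificate for $r=r_N(h)$ with $1<h\le\alpha$. We specialize \eqref{eq:cert} to dimension one. Treating the $\phi_i$ as free variables separates it into
\begin{equation}\label{eq:split}
\sum_{i\ne j}\lambda_{ij}(\phi_i-\phi_j)=-\phi_N,\qquad
Z=rx_0^2-\tfrac12g_N^2+\sum_{i\ne j}\lambda_{ij}\,g_j(z_i-z_j).
\end{equation}
The Huber trajectory has $x_0=2Nh+1$, $g_i=1$, and $\phi_i=z_i=h(2N-i)$ for $0\le i\le N$. It makes the right side of \eqref{eq:cert} zero, so every term on the left vanishes there. In particular, $\lambda_{i\star}=0$ for all $i$, and the gradient of $Z$ vanishes at this point.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Fix $j<N$ and differentiate $Z$ with respect to $g_j$ at the Huber trajectory. By the first identity in \eqref{eq:split}, the terms from differentiating the $z$ variables sum to $-\partial z_N/\partial g_j=h$. We obtain
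\begin{equation}\label{eq:column}
(2N-j)\lambda_{\star j}+\sum_{i\ne\star,j}(i-j)\lambda_{ij}=1 .
\end{equation}
Setting all gradients other than $g_j$ to zero in $Z$ shows that
\begin{equation}\label{eq:minor}
rx_0^2-\lambda_{\star j}x_0g_j+\Big(\lambda_{\star j}+\sum_{0\le i<j}\lambda_{ij}-(h-1)\sum_{j<i\le N}\lambda_{ij}\Big)g_j^2\ge0
\qquad\forall x_0,g_j .
\end{equation}
By \eqref{eq:column}, column $j$ is nonzero. Suppose that it has just one nonzero entry $\lambda_{ij}$. Then \eqref{eq:column} excludes $i<j$, and \eqref{eq:minor} excludes $i>j$. So the entry is $\lambda_{\star j}=1/(2N-j)$, and \eqref{eq:minor} requires $\lambda_{\star j}\le4r$. Equivalently, $j\le(2-h)N-\frac12$.

At most $(2-h)N+\frac12$ of the first $N$ columns can therefore have a single entry. Column $N$ is nonzero by \eqref{eq:split}, so the size is at least $hN+\frac12$. At $h=\alpha$, we have $\alpha N\ge(2-\varepsilon)N\ge2N-\frac12\log(4N)$.
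\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
We compare coefficients as in~\cite[Theorem~1]{GSW}, but without assuming product form or positivity. Multiply \eqref{eq:cert} by $T$, keep the names $\lambda$ and $Z$, and put $c_j=\lambda_{\star j}$. The terms of $Z$ containing $x_0$ are $\frac12x_0^2-x_0\sum_jc_jg_j$. Rank one forces $Z=\frac12(x_0-\sum_jc_jg_j)^2$. At $x_0=0$, this says that
\[
\sum_{i\ne j}\lambda_{ij}\,g_j(z_i-z_j)-\tfrac T2g_N^2=\tfrac12\Big(\sum_jc_jg_j\Big)^2 .
\]
Column $N$ has sum at least $T$ by \eqref{eq:split}, so the coefficient of $g_N^2$ shows that $c_N>0$.

For $0\le l\le N-2$, define $d_l$ recursively by $c_l=\alpha S_l+\beta d_l$, where $S_0=1$ and $S_{l+1}=S_l+d_l$. For $j\ge l+2$, the coefficient of $g_lg_j$ gives
\[
\alpha c_j+\alpha\sum_{0\le i<l}\lambda_{ij}+\beta\lambda_{lj}=c_lc_j .
\]
By induction on $l$, we get $\lambda_{lj}=d_lc_j$. Taking $j=N$ shows that $d_l\ge0$. Hence $S_l\ge1$ and $c_l>0$.

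Put $y_0=0$ and $y_{l+1}=\lambda_{l,l+1}-d_lc_{l+1}$. The coefficient of $g_lg_{l+1}$ gives $\lambda_{l+1,l}=\beta y_{l+1}$. The coefficient of $g_l^2$ then gives $c_lS_l+y_l-\beta^2y_{l+1}=c_l^2/2$. Since $c_l=S_l+\beta S_{l+1}$, this is
\[
S_l^2+2y_l=\beta^2\big(S_{l+1}^2+2y_{l+1}\big).
\]
Thus $S_l^2+2y_l=1+u_l$ for $0\le l\le N-1$. By \eqref{eq:split}, row $l$ and column $l$ have equal sums, which means that
\[
d_l\sum_{j>l}c_j+(1-\beta)(y_{l+1}-y_l)=c_lS_l\qquad\forall l\le N-2 .
\]
If $d_l=0$, then $S_{l+1}=S_l$, and this equation becomes $\alpha\eta_l=\alpha S_l^2$. That contradicts $\eta_l<1\le S_l$. So every $d_l$ is positive, and $\lambda_{lj}>0$ whenever $l+2\le j\le N-2$. There are $(N-2)(N-3)/2$ such pairs.
\end{proof}

\end{document}
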